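\documentclass{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}[1]{\langle\!\langle #1\rangle\!\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Hilbert's 17th problem and elementary symmetric functions]
{A Note on Hilbert's 17th Problem for Combinations of Elementary Symmetric Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a nonnegative symmetric polynomial of fixed degree in $n$ real variables is a sum of polynomially many squares of rational functions of degree polynomial in $n$. The same holds for polynomials in linear combinations of elementary symmetric functions of bounded Hankel rank; these combinations may have degree $n$. We also treat multisymmetric polynomials of fixed degree in vectors of fixed length and, with a bound on the degree only, the bounded rank case on Keilson's sections of the cube.
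\end{abstract}
\maketitle

\noindent Let $n\ge2$ and let $E_0,\ldots,E_n$ be the elementary symmetric polynomials in $x_1,\ldots,x_n$. Chebyshev, Hoeffding \cite{hoef}, Keilson \cite{keil} and Foregger \cite{for} studied the extrema of a linear combination $\phi=\sum c_jE_j$ on the domain $D=\{x\in[0,1]^n:E_1(x)=\gamma\}$. By perturbing hyperbolic polynomials, Kova\v{c}ec, Kuhlmann and Riener \cite{kkr} showed that if $E_1,\ldots,E_k$ are held fixed and $\deg\phi>k$, then a local extremum has at most $k$ distinct coordinates. The same mechanism underlies Riener's proof \cite{rien} of Timofte's degree principle \cite{tim}, which reduces a symmetric inequality of fixed degree to polynomially many inequalities in a bounded number of variables.

These arguments move to an extreme point of a compact set, and they produce no identity from which the inequality can be read off. By Artin's solution of Hilbert's 17th problem, such an identity exists for every polynomial $f\ge0$:
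\begin{equation}\label{artin}
f\cdot(q_1^2+\cdots+q_M^2)=p_1^2+\cdots+p_M^2,\qquad\text{not all }q_i=0 .
\end{equation}
Pfister \cite{pfis} showed that $2^n$ squares suffice. Lombardi, Perrucci and Roy \cite{lpr} bounded the degrees by a tower of five exponentials. We know of no published bounds that make use of symmetry to do substantially better. Symmetry does not make the problem trivial: Blekherman, Gouveia and Pfeiffer \cite{bgp} found symmetric quartics for which the degrees in \eqref{artin} must grow at least linearly in $n$. Debus and Schabert \cite{ds} recently showed that the analogue of Artin's theorem fails for symmetric functions, where all $n$ are treated at once.

In Theorems \ref{main}, \ref{multi} and \ref{cube} we convert the principle of few distinct coordinates into identities of polynomial degree. We split the variables in halves repeatedly. A bounded number of sign tests, valid outside a hypersurface, decides whether the symmetric functions of a block take values that a real point can produce. A supposed counterexample is then traced to a contradiction in $O(\log n)$ tests, and the tree of tests is turned into an identity by means of Pfister forms.

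Let $\Phi=(\phi_1,\ldots,\phi_s)$ be real linear combinations of the $E_j$. Say that $\Phi$ has \emph{rank at most $k$} if, for every $m\le n$, the polynomials in $x_1,\ldots,x_m$ obtained from the $\phi_i$ by giving real values to $x_{m+1},\ldots,x_n$ span a space of dimension at most $k$. For a single $\phi$ this dimension is the rank of the Hankel matrix $(c_{i+j})_{0\le i\le m,\,0\le j\le n-m}$. For example, the system $E_1,\ldots,E_a,E_{n-b+1},\ldots,E_n$ has rank at most $a+b+1$, and adjoining a product $\prod_i(\alpha+\beta x_i)$ raises the rank by at most one.

\begin{theorem}\label{main}
For every $k$ there is a constant $c$ with the following property. Let $\Phi$ have rank at most $k$, let $F$ be a real polynomial of degree $d\ge1$, and suppose that $f=F(\phi_1,\ldots,\phi_s)$ is nonnegative on $\R^n$. Then \eqref{artin} holds with polynomials $p_i,q_i\in\R[x]$ such that
\[
M,\ \deg p_i,\ \deg q_i\ \le\ (nd)^c .
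\]
Moreover, the $p_i,q_i$ are computed by a division-free straight-line program with real constants of length at most $(nd)^c$.
\end{theorem}

\noindent Note that \eqref{artin} writes $f$ as a sum of $M^2$ squares of rational functions with denominator $\sum q_i^2$. We need six lemmas. The first is the perturbation argument of \cite{kkr}, in the form given to it for arbitrary linear conditions by Riener and Schabert \cite{rs}.

\begin{lemma}\label{few}
Let $J$ be $\R$ or $[0,1]$. Let $\psi=(\psi_1,\ldots,\psi_r)$ be linear combinations of the elementary symmetric polynomials in $m$ variables which, together with $1$, span a space containing $E_1$ and $E_2$. Then every value of $\psi$ on $J^m$ is taken at a point of $J^m$ having at most $r$ distinct coordinates in the interior of $J$.
\end{lemma}

\begin{proof}
A fibre of $\psi$ is compact, since $\sum x_i^2=E_1^2-2E_2$ is constant on it. Choose $x$ in the fibre so that the coefficient vector of $h=\prod(t-x_i)$ has maximal Euclidean norm. Write $h=pg$, where $p$ is monic and has as simple roots the distinct roots of $h$ in the interior of $J$. Suppose $\deg p>r$. The $\psi_i$ are affine functions of the coefficients, so there is $w\ne0$ with $\deg w<\deg p$ such that they take the same values at $(p\pm\ve w)g$ as at $h$. For $\ve>0$ close to $0$ both polynomials have all their roots in $J$. Their midpoint is $h$, which contradicts maximality.
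\end{proof}

The remaining lemmas concern a fixed number $v\geq1$ of variables. Put $P=\R[z_1,\ldots,z_v]$, and let $\Lambda$ be either $P$ or $P/(q)$ with $q$ irreducible. The degree of an element of $\Lambda$ is the least degree of a representative. The letter $C$ stands for constants depending only on $v$. In a statement with a parameter $N\ge2$, a number is called \emph{small} if it is at most $N^c$, with $c$ depending only on $v$. A matrix of fractions has small degree if its numerators and a common denominator do.

A \emph{list} $G=(g_1,\ldots,g_r)$ is a finite sequence of nonzero elements of $\Lambda$. For $\Lambda=P$, a \emph{solution} of $G$ is a point at which all $g_i$ are positive. For $A\subseteq\{1,\ldots,r\}$ put $g_A=\prod_{i\in A}g_i$. The Pfister form $\pf G$ is the diagonal quadratic form with the $2^r$ entries $g_A$. A \emph{term} of $G$ is an expression $g_Au^2$ with $0\ne u\in\Lambda$, and its degree is $\sum_{i\in A}\deg g_i+2\deg u$. A \emph{refutation} of $G$ is a nonempty sum of terms that equals zero. Let $\rho(G)\le\infty$ be the least number bounding the degrees of all terms in some refutation. We say that $G$ \emph{implies $h$ at cost} $\rho(G,-h)$. In this case $h$ is positive in every ordering in which $G$ is positive, provided the cost is finite.

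We use the familiar rule for case distinctions (compare \cite{lpr}):
\begin{equation}\label{cut}
\rho(G)\le\rho(G,h)+\rho(G,-h).
\end{equation}
Indeed, let $a+bh=0$ and $a'-b'h=0$ be refutations, with $a,b,a',b'$ sums of terms of $G$. If $a$ or $a'$ is empty, then $b$ or $b'$ refutes $G$. Otherwise $aa'+bb'h^2$ does. Repeating \eqref{cut} gives
\begin{equation}\label{chain}
\rho(G)\le\rho(G,h_1,\ldots,h_r)+\sum_{i=1}^r\rho(G,h_1,\ldots,h_{i-1},-h_i),
\end{equation}
so costs add along chains of implications. More generally, consider a binary tree in which each inner node asks for the sign of a nonzero element. Then $\rho(G)$ is at most the sum, over the leaves, of the numbers $\rho(G,\text{answers leading to the leaf})$.

The next lemma is the Tsen--Lang theorem with its degree count.

\begin{lemma}\label{tsen}
Let $Q$ be a diagonal form over $\Lambda$ of dimension $u>2^v$, with entries of degree at most $L$, where $L\geq1$. There are $\xi,\eta\in\Lambda^u$, not both zero and of degree at most $CL$, with $Q(\xi)=Q(\eta)$ and $Q(\xi,\eta)=0$.
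\end{lemma}

\begin{proof}
Lift $Q$ to $P$ and look for $\zeta\in\mathbb C[z]^u$ of degree at most $e$ with $Q(\zeta)=0$. This is a system of $\binom{2e+L+v}{v}\le(2+L/e)^v\binom{e+v}{v}$ homogeneous equations in $u\binom{e+v}{v}$ unknowns. For $e=CL$ there are more unknowns than equations, so a solution $\zeta=\xi+i\eta\ne0$ exists. If $\Lambda=P/(q)$, divide $\xi,\eta$ by the highest power of $q$ that divides all their entries.
\end{proof}

The Tsen--Lang theorem was used to reduce the number of inequalities by Mah\'e \cite{mahe}, and with degree bounds by Bur\'esi and Mah\'e \cite{bm}. We need such a reduction together with its certificates.

\begin{lemma}\label{short}
Let $G$ be a list of at most $N$ elements of degree at most $N$. There is a list $G^*$ of at most $v$ elements of small degree such that each of the two lists implies every entry of the other at small cost.
\end{lemma}

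\begin{proof}
First let $G$ have $v+1$ entries, of degree at most $L$. We construct $G^*$ with degrees and costs at most $CL$. If a refutation of $G$ of such degree turns up, we take $G^*=(-1)$.

Apply Lemma \ref{tsen} to $Q=\pf G$. If $Q(\xi)=0$, then $G$ is refuted. Otherwise Lagrange's identity gives
\[
0\neq Q(\xi)^2=Q(\xi)Q(\eta)-Q(\xi,\eta)^2=\sum_{\{A,B\},\,A\ne B}g_Ag_B(\xi_A\eta_B-\xi_B\eta_A)^2 .
\]
Group the nonzero summands by the largest element of the symmetric difference of $A$ and $B$. We obtain
\[
Q(\xi)^2=h_1+\cdots+h_p,\qquad h_i=g_{j_i}\tau_i,\qquad j_1<\cdots<j_p,
\]
where $\tau_i$ is a nonempty sum of terms of $(g_1,\ldots,g_{j_i-1})$. Put $s_i=h_1+\cdots+h_i$. If some $h_i$ or $s_i$ is zero, then $G$ is refuted. Otherwise let $G^*$ consist of the $g_j$ with $j\notin\{j_1,\ldots,j_p\}$ and the products $s_{i-1}h_i$ for $2\le i\le p$. These are $v$ elements. Each is a sum of terms of $G$, so $G$ implies it.

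Conversely, $s_p$ is a square. The relation $s_is_{i-1}=s_{i-1}^2+s_{i-1}h_i$ shows that $G^*$ and $s_i$ imply $s_{i-1}$. Hence $G^*$ implies all $s_i$, and then all $h_i$. Finally, $h_i$ and $g_1,\ldots,g_{j_i-1}$ imply $g_{j_i}$. By \eqref{chain} the costs are at most $CL$.

In general, place the entries of $G$ at the leaves of a balanced binary tree. At each inner node, unite the lists of the two children and shorten the union to at most $v$ entries, using the step above at most $v$ times. The depth is $O(\log N)$ and each level multiplies degrees by a constant, so all degrees are small. There are $O(N)$ steps, so by \eqref{chain} all costs are small.
\end{proof}

Br\"ocker \cite{bro} proved that a semialgebraic set in $\R^v$ can be described by a number of polynomials depending only on $v$. Here is a generic version with degree bounds.

\begin{lemma}\label{tests}
There is $t=t(v)$ with the following property. If $S\subseteq\R^v$ is defined by sign conditions on at most $N$ polynomials of degree at most $N$, then there are $t$ nonzero polynomials of small degree whose signs determine membership in $S$ outside a proper algebraic subset of $\R^v$.
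\end{lemma}

\begin{proof}
We disregard proper algebraic subsets throughout. The number of realizable sign conditions is small \cite[Ch.~7]{bpr}. So $S$ is a disjoint union of a small number of solution sets of lists $G$. By Lemma \ref{short}, and after padding with ones, we may take each $G$ to have exactly $v$ entries, of small degree. As $\sum_A\sgn g_A=\prod_i(1+\sgn g_i)$, the indicator function of $S$ satisfies
\begin{equation}\label{mod}
2^v\,1_S\equiv\sum_{j=0}^v2^j\sum_{a\in\mathcal L_j}\sgn a\pmod{2^{v+1}},
\end{equation}
where $\mathcal L_0$ consists of all the $g_A$ and the other lists $\mathcal L_j$ are empty. We shorten the lists while keeping \eqref{mod}.

Put $u=2^v+1$ and take $u$ entries of one $\mathcal L_j$, of degree at most $L$. By Lemma \ref{tsen}, the diagonal form with these entries contains, over $\R(z)$, a plane $\langle b,b\rangle$ with $b=Q(\xi)\neq0$, or else a hyperbolic plane. Diagonalize the orthogonal complement of this plane. This takes a bounded number of field operations, so its $u-2$ entries may be taken to be polynomials of degree at most $CL$. By Sylvester's law of inertia we may replace the $u$ old entries by the $u-2$ new ones, provided that in the first case we put $b$ into $\mathcal L_{j+1}$ (or discard it, if $j=v$). The total number of entries drops by at least one.

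In one round, do this simultaneously for a maximal family of disjoint groups. As long as there are more than $t=2(v+1)u$ entries, at least half of them take part. A round therefore multiplies their number by at most $1-1/(2u)$, and the degrees by at most $C$. After $O(\log N)$ rounds at most $t$ entries are left, and they have small degree. By \eqref{mod} their signs determine $1_S$.
\end{proof}

A \emph{Lagrangian} of a nondegenerate quadratic form is a totally isotropic subspace of half its dimension. We write $m\times Q$ for the orthogonal sum of $m$ copies of $Q$. The following is Pfister's theorem that his forms are hyperbolic when isotropic, again with a degree count.

\begin{lemma}\label{lagr}
Let $G$ have $r$ entries, of degree at most $N$, with $2^r\le N$ and $\rho(G)\le N$. For some small power of two $m$, the form $m\times\pf G$ has a Lagrangian over the fraction field of $\Lambda$ with a basis of small degree.
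\end{lemma}

\begin{proof}
A sum of squares of polynomials of degree at most $N$ can be rewritten as a sum of at most $\binom{N+v}{v}$ squares of polynomials spanning the same real vector space. So for a small power of two $m$, the refutation gives a nonzero isotropic vector of degree at most $N$ for $m\times\pf G=\pf{1,\ldots,1,G}$. This is a Pfister form of a list with $O(\log N)$ entries.

We identify forms with their diagonal matrices. Let $\Psi$ be the Pfister form of a list of $l$ entries of degree at most $N$, and let $\zeta$ be a vector of degree at most $N$ with $\Psi(\zeta)\ne0$. We claim that there is a matrix $S$ of degree at most $C^lN$ with $S^{\sf T}\Psi S=\Psi(\zeta)\Psi$. For $l=0$ take $S=\zeta$. Otherwise write $\Psi=X\perp aX$, $\zeta=(\zeta',\zeta'')$, $\alpha=X(\zeta')$ and $\beta=X(\zeta'')$. By induction there are $A$ and $B$ with $A^{\sf T}XA=\alpha X$ if $\alpha\neq0$, and $B^{\sf T}XB=\beta X$ if $\beta\ne0$. According as $\beta=0$, $\alpha=0$ or $\alpha\beta\ne0$, take for $S$
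\[
\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad
\begin{pmatrix}0&aB\\B&0\end{pmatrix},\qquad
\begin{pmatrix}A&-aA^2B/\alpha\\B&BAB/\beta\end{pmatrix}.
\]
Multiplying out proves the claim.

Now let $\Psi(\zeta)=0$ with $\zeta\ne0$. If $\alpha\ne0$, then $\beta\neq0$ and the columns of $\binom AB$ span a Lagrangian. If $\alpha=0$, then $\beta=0$ and one of $\zeta',\zeta''$ is a nonzero isotropic vector of $X$. We then take two copies of a Lagrangian of $X$, found by induction. Since $l=O(\log N)$, the degrees are small.
\end{proof}

Finally, we need refutations of polynomial degree in a fixed number of variables. The bound of \cite{lpr} is too large for this, so we include a proof, without trying to optimize the exponent. Thom's lemma, Hermite's forms and mixed Taylor formulas are used much as in \cite{lpr} and the earlier work of Lombardi cited there.

\begin{lemma}\label{fixed}
Let $G$ be a list in $P$ of at most $N$ polynomials of degree at most $N$. If $G$ has no solution, then $\rho(G)$ is small.
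\end{lemma}

\begin{proof}
We use induction on the number of variables. With no variables, $G$ contains a negative number and the claim is clear. Write the variables as $(z,y)$, where $y$ is the last one. Put $K=\R(z)$, and let a prime denote the derivative in $y$.

By \emph{searching} a sequence of polynomials we mean asking for their signs in order, and stopping when the answers have no solution or the sequence is exhausted. If the number and the degrees of the polynomials are small, this tree has a small number of leaves, by the bound on realizable sign conditions.

(i) Search the nonzero $y$-derivatives, of all orders $\geq0$, of the entries of $G$, arranged by increasing degree in $y$. At a leaf whose answers have a solution, they contain $-g$ for some $g\in G$, and $g\cdot(-g)+g^2$ is a refutation. So by \eqref{cut} it suffices to refute the answers at the other leaves. We may therefore assume that $G=(g_1,g_2,\ldots)$, where each $g_j'$ is zero or, up to sign, an earlier entry.

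We shall attach to every ordering of $K$ a list $\Sigma$ in $\R[z]$, of small degree and positive in that ordering, with $\rho(G,\Sigma)$ small. Only a small number of polynomials will occur in all the lists $\Sigma$ together. The lemma then follows by searching these polynomials. Indeed, answers without a solution are refuted by the induction hypothesis. Answers with a solution are positive in some ordering of $K$, and so contain one of the lists $\Sigma$.

(ii) Fix an ordering of $K$, with real closure $\widetilde K$. By Tarski's principle no $y\in\widetilde K$ makes all entries of $G$ positive. Let $j$ be least such that no $y\in\widetilde K$ makes $g_1,\ldots,g_j$ positive. If $g_j$ does not involve $y$, take $\Sigma=(-g_j)$.

Otherwise, by Thom's lemma, $I=\{y\in\widetilde K:g_1,\ldots,g_{j-1}>0\}$ is a nonempty open interval on which $g_j'$ has constant sign. Assume $g_j'>0$ there; the other case is symmetric under $y\mapsto-y$. Since $g_j\le0$ on $I$, the interval has a right endpoint $\beta\in\widetilde K$. We have $g_l(\beta)=0$ for some $l<j$, and then $g_l'<0$ on $I$. Let $q$ be an irreducible factor of $g_l$ that vanishes at $\beta$, and put $\Lambda=\R[z,\beta]\cong P/(q)$. Let $B$ be the list in $\Lambda$ of the nonzero elements among
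\[
g_1(\beta),\ \ldots,\ g_{j-1}(\beta),\ -g_j(\beta).
\]
They are all positive in $\widetilde K$.

(iii) We show that $\rho(G,B)$ is small over $\Lambda[y]$. For a polynomial $h$ of degree $e\geq1$ in $y$ and any signs $\ve_1=1,\ve_2,\ldots,\ve_e$, there is an identity
\begin{equation}\label{taylor}
h(b)-h(a)=\sum_{i=1}^e c_i\,\ve_ih^{(i)}(\xi_i)\,(b-a)^i,\qquad c_i\in\R_{>0},\quad \xi_i\in\{a,b\}.
\end{equation}
To see this, put $u_i(s)=\ve_i(b-a)^ih^{(i)}(a+s(b-a))$, so that the left side is $\int_0^1u_1$. Let $w$ be a real polynomial that is positive on $(0,1)$. Integration by parts gives
\[
\int_0^1wu_i=u_i(\theta)\int_0^1w+\int_0^1\widetilde w\,u_{i+1},
\]
where $\theta=0$ and $\widetilde w(s)=\int_s^1w$ if $\ve_{i+1}=\ve_i$, while $\theta=1$ and $\widetilde w(s)=\int_0^sw$ otherwise. Iterating until $u_{e+1}=0$ gives \eqref{taylor}.

For $h=g_j$ and for $h=-g_l$, we can choose the signs so that every $\ve_ih^{(i)}$ is among $g_1,\ldots,g_{j-1}$. With $(h,a,b)=(g_j,y,\beta)$, formula \eqref{taylor} says that $g_j(y)-g_j(\beta)$ plus a sum of terms of $(G,B,\beta-y)$ is zero. With $(h,a,b)=(-g_l,\beta,y)$, it says that $g_l(y)$ plus a sum of terms of $(G,B,y-\beta)$ is zero. These are refutations of small degree, and \eqref{cut} combines them.

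(iv) It remains to eliminate $\beta$. Apply Lemma \ref{short} to $G$ in $P$ and to $B$ in $\Lambda$. The entries of $B^*$ are positive in $\widetilde K$, and by \eqref{chain} the number $\rho(G^*,B^*)$ is small over $\Lambda[y]$. By Lemma \ref{lagr}, the form $m\times\pf{G^*}\otimes\pf{B^*}$ has, for a small $m$, a Lagrangian $W$ over $K(\beta)(y)$ with a basis of small degree. Take the trace down to $K(y)$. Then $W$, viewed as a $K(y)$-space, is a Lagrangian of
\[
m\times\pf{G^*}\otimes\Theta,\qquad\text{where }\Theta=\operatorname{tr}_{K(\beta)/K}\pf{B^*}.
\]
In the coordinates given by the powers of $\beta$, both the matrix of $\Theta$ and a basis of $W$ have small degree, by division with remainder by $q$.

After a generic real change of basis, the leading principal minors of $\Theta$ are nonzero. Gram--Schmidt orthogonalization then has coefficients that are quotients of minors. So a change of basis of small degree over $K$ brings $\Theta$ to a diagonal form $\langle d_1,d_2,\ldots\rangle$, with $d_i\in\R[z]$ of small degree. By Hermite's theorem \cite[Ch.~4]{bpr}, the signature of $\Theta$ in our ordering is
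\[
\sum_{\beta_1\in\widetilde K,\ q(\beta_1)=0}\ \prod_{b\in B^*}\bigl(1+\sgn b(\beta_1)\bigr).
\]
No summand is negative, and the one for $\beta_1=\beta$ is positive. So more than half of the $d_i$ are positive. Let $\Sigma$ be the list of these.

The coordinate subspace belonging to $\Sigma$ has more than half the full dimension, so it meets $W$ nontrivially. By Cramer's rule the intersection contains a nonzero vector with polynomial entries of small degree. This vector is isotropic, and thus refutes $(G^*,\Sigma)$. By \eqref{chain}, $\rho(G,\Sigma)$ is small.

The list $B\subseteq P/(q)$, and hence the $d_i$, can be chosen to depend only on $j$ and $q$. The number of such pairs is small, and so is the dimension of $\Theta$. This is what was required in (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume $f\ne0$. From now on, small means at most $(nd)^c$ with $c$ depending only on $k$.

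(i) \emph{Blocks of variables.} For $1\le m\le n$, let $V_m$ be the space of polynomials in $m$ variables spanned by $1,E_1,E_2$ and by the specializations of the $\phi_i$ that occur in the definition of rank. Choose a basis of $V_m$ consisting of $1$ and the components of a map
\[
\psi_m:\R^m\to\R^{k_m},\qquad 1\le k_m\le k+2,
\]
with $\psi_1(x_1)=x_1$. These components are affine functions of $E_1,\ldots,E_m$ with independent linear parts, so they are algebraically independent. Also $f=\widetilde F\circ\psi_n$ for a polynomial $\widetilde F$ of degree at most $d$.

For $m\geq2$ put $m'=\lfloor m/2\rfloor$ and $m''=m-m'$. Fixing the last $m''$ variables sends $V_m$ into $V_{m'}$, and fixing the first $m'$ sends it into $V_{m''}$. Hence $V_m\subseteq V_{m'}\otimes V_{m''}$, that is,
\[
\psi_m(x',x'')=\mu_m\bigl(\psi_{m'}(x'),\psi_{m''}(x'')\bigr)
\]
for a polynomial map $\mu_m$ of degree at most two. Its components are algebraically independent because those of $\psi_m$ are. Put $\Pi_m=\psi_m(\R^m)$. Then $\mu_m(\Pi_{m'}\times\Pi_{m''})=\Pi_m$.

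(ii) \emph{Tests.} By Lemma \ref{few}, $\Pi_m$ is the union, over the partitions of $m$ into at most $k+2$ parts, of images of polynomial maps of degree at most $m$ in at most $k+2$ variables. The number of these partitions is small. Quantifier elimination in a bounded number of variables \cite[Ch.~14]{bpr} therefore describes $\Pi_m$ by a small number of polynomials of small degree.

Lemma \ref{tests} gives a list $T_m$ of $t$ polynomials of small degree on $\R^{k_m}$, with $t$ depending only on $k$, and a proper algebraic subset $Z_m$, with the following property. For each $\ve\in\{\pm1\}^t$, the solutions of the signed list $\ve T_m$ outside $Z_m$ lie either all in $\Pi_m$ or all outside it. Call $\ve$ \emph{good} for $m$ if they all lie in $\Pi_m$, and \emph{bad} otherwise. Since $\Pi_1=\R$, every $\ve$ is good for $1$.

The following lists have no solution:
\begin{itemize}
\item[(a)] $(-\widetilde F,\ \ve T_n)$ on $\R^{k_n}$, where $\ve$ is good for $n$;
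\item[(b)] $(\ve T_m\circ\mu_m,\ \ve'T_{m'},\ \ve''T_{m''})$ on $\R^{k_{m'}}\times\R^{k_{m''}}$, where $\ve$ is bad for $m$ and $\ve',\ve''$ are good for $m',m''$.
\end{itemize}
Indeed, solution sets are open, so a solution could be chosen outside any given proper algebraic subset. In (a) this would give a point of $\Pi_n$ where $\widetilde F<0$. In (b) it would give a point of $\Pi_{m'}\times\Pi_{m''}$ whose image under $\mu_m$ is not in $\Pi_m$.

These lists have bounded length and involve at most $2k+4$ variables. By Lemma \ref{fixed} they have refutations of small degree. By Lemma \ref{lagr} there is one small power of two $\nu$ such that, for each such list $G$, the form $\nu\times\pf G$ has a Lagrangian with a polynomial basis of small degree.

(iii) \emph{The tree.} To \emph{test} a block $I$ of $m$ variables is to ask for the signs of the $t$ nonzero polynomials $T_m(\psi_m(x_I))$. First test the block of all $n$ variables, and stop if the answer is good. Whenever the current block has a bad answer, it has at least two variables, and we test its two halves. If both answers are good, stop. Otherwise continue with a half whose answer is bad. (Such a bisection is familiar from the games of Pudl\'ak and Buss \cite{pb}.)

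At most $r=t(1+2\lceil\log_2n\rceil)$ signs are asked for, and $2^r$ is small. By asking further for the sign of the constant $1$, we make the tree complete of depth $r$. For a leaf $\lambda$, let $G_\lambda$ consist of $-f$ and the $r$ answers leading to $\lambda$. It contains a list (a) or (b), with the variables replaced by the components of $\psi_n(x)$, respectively of $\psi_{m'}(x_{I'})$ and $\psi_{m''}(x_{I''})$ for two disjoint blocks $I',I''$. This substitution is injective, so it preserves refutations and Lagrangians.

The form $\pf{G_\lambda}$ is an orthogonal sum of scalar multiples of the Pfister form of that sublist. Hence $\nu\times\pf{G_\lambda}$ has a Lagrangian over $\R(x)$ with a basis whose entries are polynomials of small degree in at most $2k+4$ components of the maps $\psi_m(x_I)$. Such entries have small degree in $x$ and are computed by straight-line programs of small length.

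(iv) \emph{The identity.} For any list $G$ and any $h\neq0$ we have, up to the order of the diagonal entries,
\[
\pf{G,h}\perp\pf{G,-h}=2\times\pf G\ \perp\ h\pf G\ \perp\ -h\pf G .
\]
Applying this from the leaves to the root gives
\[
\mathop{\perp}_{\lambda}\ \nu\times\pf{G_\lambda}\ =\ Y\perp X\perp-X,\qquad Y=M\times\langle1,-f\rangle,\quad M=2^r\nu,
\]
where $X$ is a diagonal form of small dimension. Let $W$ be the direct sum of the Lagrangians found in (iii). In the coordinates of the right side put $\Delta=\{(0,w,w)\}$, so that $\Delta^\perp=\{(y,w,w)\}$. Since $W=W^\perp$ has dimension $M+\dim X$, we get
\[
\dim(W\cap\Delta^\perp)=\dim(W+\Delta)^\perp=M+\dim(W\cap\Delta).
\]
So every basis of $W\cap\Delta^\perp$ contains a vector $(y,w,w)$ with $y\neq0$. Being isotropic, it satisfies $Y(y)=0$.

Write our basis of $W$ as the columns of a matrix with row blocks $\Omega_1,\Omega_2,\Omega_3$, corresponding to $Y,X,-X$. By Cramer's rule, the kernel of $\Omega_2-\Omega_3$ has a basis whose nonzero entries are, up to sign, minors of that matrix. Thus we can take $y=\Omega_1\kappa$ with $\kappa$ in this basis. The entries of $y$ have small degree, and by \cite{berk} they are computed by a division-free program of small length.

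Denote the entries of $y$ by $p_i,q_i$. Then $Y(y)=0$ reads $\sum p_i^2=f\sum q_i^2$. If all $q_i$ were zero, all $p_i$ would be zero too, contrary to $y\ne0$.
\end{proof}

A symmetric polynomial of degree $\delta$ is a polynomial of degree at most $\delta$ in the $E_j$ with $j\le\delta$, a system of rank at most $\delta+1$. So Theorem \ref{main} gives the bound $n^{c(\delta)}$ for all nonnegative symmetric polynomials of degree $\delta$. The method extends to the multisymmetric polynomials for which G\"orlach, Riener and Wei{\ss}er \cite{grw} proved a degree principle.

\begin{theorem}\label{multi}
For all $l,\delta\geq1$ there is $c$ with the following property. Let $f$ be a nonnegative polynomial of degree at most $\delta$ in $n$ vectors $x_1,\ldots,x_n\in\R^l$, invariant under permutations of the vectors. Then the conclusions of Theorem \ref{main} hold with $n^c$ in place of $(nd)^c$.
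\end{theorem}

\begin{proof}
Let $\omega:\R^l\to\R^k$ list the monomials of degrees $1,\ldots,\delta$. Put $\psi_m=\omega(x_1)+\cdots+\omega(x_m)$, and let $\mu_m$ be addition. As is well known, $f$ is a polynomial of degree at most $\delta$ in $\psi_n$. The values of the partial derivatives of $\omega$ span $\R^k$. So for $m\ge k$ the Jacobian of $\psi_m$ has rank $k$ somewhere, and the components of $\psi_m$ are algebraically independent. For $n<k$ the theorem follows directly from Lemma \ref{fixed}, applied to $(-f)$, so let $n\geq k$.

We first replace Lemma \ref{few}. Let $e\in\{\delta+1,\delta+2\}$ be even, and put $w(y)=y_1^e+\cdots+y_l^e$. Given a value $p$ of $\psi_m$, minimize $L\|\psi_m(x)-p\|^2+\sum_iw(x_i)$. At a minimizer all $x_i$ are critical points of one polynomial $w+\lambda\cdot\omega$. By B\'ezout's theorem this polynomial has at most $(e-1)^l$ critical points. As $L\to\infty$, the minimizers stay bounded and accumulate in $\psi_m^{-1}(p)$. So $p$ is attained at a point with at most $(e-1)^l$ distinct vectors.

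Now follow (ii)--(iv) of the preceding proof, for blocks of at least $k$ vectors. Stop the bisection also when the current block has a bad answer $\ve$ and $m<2k$ vectors. In this case the list $\ve T_m\circ\psi_m$, in fewer than $2kl$ variables, has no solution: a solution could be chosen outside $\psi_m^{-1}(Z_m)$, and its image would lie in $\Pi_m$. We treat this list in the same way as (a) and (b). Nothing else changes.
\end{proof}

We return to the domain $D=\{x\in[0,1]^n:E_1(x)=\gamma\}$, where $0<\gamma<n$.

\begin{theorem}\label{cube}
For every $k$ there is $c$ with the following property. Let $f=F(\phi_1,\ldots,\phi_s)$, where $\Phi$ has rank at most $k$ and $\deg F=d\geq1$, and suppose $f\ge0$ on $D$. Then
\[
\sigma_0f\equiv\sigma_1,\qquad\sigma_0\not\equiv0\qquad\pmod{E_1-\gamma},
\]
where $\sigma_0,\sigma_1$ are sums of polynomials $u^2\prod_{i\in A}x_i(1-x_i)$ of degree at most $(nd)^c$.
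\end{theorem}

\begin{proof}
We may assume $f\not\equiv0$. A point of the cube has $\ell^1$-distance $|E_1-\gamma|$ from $D$. So $f\ge-L|E_1-\gamma|$ on the cube, for a Lipschitz constant $L$. Hence $-f$ and $g=f^2-L^2(E_1-\gamma)^2$ are nowhere both positive on the cube. Since $E_1\in V_n$, we have $g=\widetilde g\circ\psi_n$ with $\deg\widetilde g\le2d$.

Follow (i)--(iii) of the proof of Theorem \ref{main} with $\Pi_m=\psi_m([0,1]^m)$. Lemma \ref{few} now applies with $J=[0,1]$, and the multiplicities of $0$ and $1$ become two further parts of the partitions. Adjoin $\widetilde g$ to the list (a). The bisection may now also end at a single variable $x_i$ with a bad answer $\ve$, and then the list $(\ve T_1(x_i),\,x_i(1-x_i))$ has no solution. By Lemma \ref{fixed} and \eqref{cut}, summed over at most $2^r$ leaves, the list
\[
\bigl(-f,\ g,\ x_1(1-x_1),\ \ldots,\ x_n(1-x_n)\bigr)
\]
has a refutation of small degree.

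Divide the squared factors of its terms by the highest power of $(E_1-\gamma)^2$ that divides them all. Then reduce modulo $E_1-\gamma$, which turns $g$ into $f^2$, and drop the terms that vanish. We obtain $\sigma_1-f\sigma_0\equiv0$, with at least one term left. Every remaining term of $\sigma_0$ or $\sigma_1$ is positive on a dense open subset of $D$. So $\sigma_0$ cannot be the empty sum, and therefore $\sigma_0\not\equiv0$.
\end{proof}

\begin{remark}
a. In Theorem \ref{main}, both the degree and the number of squares must grow at least linearly in $n$, even for fixed $k$ and $d$. For the degree this is \cite[Theorem 4.1]{bgp}, whose examples are the symmetric quartics
\[
(E_1-j)(E_1-j-1)+\ve+\lambda\sum_i(x_i^2-x_i)^2,\qquad j=\lfloor n/2\rfloor,
\]
with suitable $\ve,\lambda>0$. For the number of squares, Cassels \cite{cas} showed that $E_1^2-2E_2=\sum x_i^2$ is not a sum of $n-1$ squares of rational functions. Our exponent $c(k)$ is large. We do not know whether it can be chosen independent of $k$.

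b. Theorem \ref{cube} applies to $\phi-\min_D\phi$ for every combination $\phi$ of bounded degree or, more generally, of bounded rank. A general $\phi$ of degree $n$ has rank about $n/2$, and for it we obtain no polynomial bound. Nor do we control the zeros of the multipliers $\sum q_i^2$ and $\sigma_0$. The identities prove nonnegativity by continuity.

c. The proof uses that all variables range over the same interval. On Eberlein's domains, treated in \cite{kkr}, the intervals differ, and there even $E_2$ is hard to handle. For positive integers $b_i$, the function $-2E_2$ takes the value $\sum b_i^2$ on $\{x:E_1(x)=0,\ |x_i|\le b_i\}$ exactly when the $b_i$ can be split into two parts of equal sum. Deciding this is NP-complete.
\end{remark}

\end{document}
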